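# Sequential Monte Carlo with biased weights: optimal uniform error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) samplers for intractable models are often run with biased weights. Everitt et al (2017) showed that the resulting error is controlled uniformly in time when the relative bias is uniformly small, the kernels are strongly mixing and the weights are bounded above and below. This paper determines the worst-case error under strong mixing alone. We define a metric $d_\epsilon$, depending on the mixing constant $\epsilon$, and show that one-step errors of size $\delta$ in this metric give a total variation error of at most $18\delta(1-\epsilon)/\epsilon$ at all times. Whenever it is less than one, this bound is attained up to an absolute constant for *every* prescribed distribution of the bias. In particular, a bias that is small only in mean square has a worst case of the same order as one that is uniformly small. We also obtain a Hellinger bound with the optimal leading constant, the optimal rate for bias in each $L^p$ norm, and a bound of optimal order for the evidence.

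## 1 Introduction

The incremental weights of an SMC algorithm are often unavailable, and the quantities used in their place need not be unbiased. This happens, for example, when:

1. a ratio of normalising constants is replaced by a bridge estimate;
2. auxiliary variables are drawn using a finite run of Markov chain Monte Carlo (MCMC);
3. an expensive likelihood is replaced by a surrogate.

Such approximations may be accurate where the target has most of its mass and very poor elsewhere. A bound in terms of the largest relative bias is then uninformative.

This paper asks which feature of the bias governs the long-run error. Our results are of two kinds.

- For strongly mixing kernels we answer the question up to absolute constants. The bias and the weights may both be unbounded.
- For MCMC kernels that have only a spectral gap, we show that small average bias is not sufficient in general, and give a further condition under which it is.

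We first fix notation and review the known bounds. The two kinds of result are presented in sections 2 and 3, and are proved in the appendices.

### 1.1 Exact and approximate flows

Let $M_t$, $t\ge1$, be Markov kernels on a measurable space $E$. Let $G_t\ge0$ and $\widetilde G_t\ge0$ be the exact and approximate weight functions. With $\Psi_G(\eta)(dx)=G(x)\eta(dx)/\eta(G)$, define

$$\eta_{t+1}=\Psi_{G_t}(\eta_t)M_{t+1},\qquad \widetilde\eta_{t+1}=\Psi_{\widetilde G_t}(\widetilde\eta_t)M_{t+1},\qquad \widetilde\eta_0=\eta_0 .$$

We assume that $\eta_t(G_t)$, $\eta_t(\widetilde G_t)$ and $\widetilde\eta_t(\widetilde G_t)$ are positive and finite. Like Everitt et al (2017), we study these flows, which are the large-population limits of the two algorithms.

If the weights are random and are computed from fresh auxiliary variables, the marginal flow depends only on their conditional mean (cf. Fearnhead et al 2010). We may then take $\widetilde G_t$ to be that mean.

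We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

### 1.2 Existing error bounds

#### 1.2.1 Telescoping bounds

Everitt et al (2017) use three assumptions, which we read as holding for all $t$, $x$ and $y$.

**A1** (Uniformly Small Bias) $|G_t(x)-\widetilde G_t(x)|/\widetilde G_t(x)\le\gamma$.

**A2** (Strong Mixing) $M_t(x,\cdot)\ge\epsilon M_t(y,\cdot)$, for some $\epsilon\in(0,1)$.

**A3** (Bounded Weight Ratios) $G_t(x)\ge\epsilon(G)G_t(y)$, for some $\epsilon(G)>0$.

Their Proposition 1 uses the contraction estimates of Del Moral (2004) to show that

$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le\frac{4\gamma(1-\epsilon)}{\epsilon^3\epsilon(G)}.\tag{1}$$

Throughout the paper we put

$$\kappa=\frac{1-\epsilon}{\epsilon},\qquad \tau=\frac{1-\epsilon}{1+\epsilon}.$$

#### 1.2.2 Bounds based on the Hilbert metric

The closest earlier work is that of Le Gland and Oudjane (2004), which does not need A3. In our normalisation, their uniform bounds multiply the one-step error by a factor of order $\epsilon^{-1}$ when it is measured in Hilbert's projective metric. The factor is of order $\epsilon^{-2}$ when the error is measured in total variation.

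Let $R_n$ be the ratio of the essential supremum to the essential infimum of $d\widetilde\eta_n/d\eta_n$, so that $\log R_n$ is the Hilbert distance. Cohen and Fausti (2023) prove the sharp inequality

$$\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le\frac{\sqrt{R_n}-1}{\sqrt{R_n}+1}.\tag{2}$$

Together with the contraction theorem of Birkhoff (1957), this improves (1) to $\frac14\kappa\operatorname{artanh}\gamma$ under A1 and A2, for $\gamma<1$. We therefore regard the order $\gamma/\epsilon$ under A1 as known.

However, the one-step Hilbert error is infinite when $\log(\widetilde G_t/G_t)$ is essentially unbounded. For a bias of root mean square size $\gamma$, only the bound of order $\gamma/\epsilon^2$ remains.

#### 1.2.3 Weaker mixing conditions

Whiteley (2013) establishes stability under drift conditions. Del Moral and Gerber (2026) treat non-compact models that are confined by their potentials. They bound the global error by $C\Delta\log(1+1/\Delta)$, where $\Delta$ is the largest local error and $C$ depends on the model. These results cover models that A2 excludes, but do not address optimal dependence on the mixing constant. For MCMC kernels, Eberle and Marinelli (2010) and Schweizer (2012) derive $L^p$ stability from spectral gaps.

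## 2 Biased weights under strong mixing

### 2.1 Error bounds

We describe the bias at time $t$ by applying both weight functions to the exact distribution:

$$\mu_t=\Psi_{G_t}(\eta_t),\qquad \nu_t=\Psi_{\widetilde G_t}(\eta_t).$$

We compare these using the metric

$$d_\epsilon(\mu,\nu)=\sup_A\left|\sqrt{\mu(A)+\epsilon}-\sqrt{\nu(A)+\epsilon}\right|,$$

and set $\delta_t=d_\epsilon(\mu_t,\nu_t)$ and $\delta=\sup_t\delta_t$.

At $\epsilon=0$ this is, within a factor $\sqrt2$, the largest Hellinger distance that survives a one-bit quantisation. That quantity is familiar from constrained hypothesis testing (Pensia et al 2023). Writing $\theta(\mu,\nu)=\arccos\int\sqrt{d\mu\,d\nu}$ for the Hellinger angle, we have

$$d_\epsilon(\mu,\nu)\le\min\left\{\theta(\mu,\nu),\ \frac{\|\mu-\nu\|_{\rm TV}}{2\sqrt\epsilon}\right\}.$$

Our main bound, proved in Appendix A, uses neither A1 nor A3.

**Proposition 1 (Uniform Bound under Strong Mixing Alone).** *If A2 holds then*

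$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le18\kappa\delta,\qquad \limsup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le18\kappa\limsup_t\delta_t .$$

*If also $\xi:=9\kappa\delta<1/2$, then $R_n\le(1-\xi)/(1-2\xi)$ for every $n$.*

The converse, proved in Appendix B, holds for each pair of distributions separately.

**Proposition 2 (Matching Lower Bound for Every Bias).** *Let $\epsilon\in(0,1)$, and let $\mu,\nu$ be any probability measures on a measurable space $S$. There is a model on $(S\times[0,1])\cup\{\partial\}$ that satisfies A2, has $\mu_t=\mu\otimes{\rm Leb}$ and $\nu_t=\nu\otimes{\rm Leb}$ for all $t$, and has*

$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\ge\frac1{90}\min\{1,\kappa\,d_\epsilon(\mu,\nu)\}.$$

The extra uniform coordinate changes neither $d_\epsilon$ nor the distribution of the normalised relative weight $d\nu/d\mu$. Thus even complete knowledge of that distribution would not allow a bound under A2 to improve on $\min\{1,18\kappa\delta\}$ by more than an absolute factor.

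### 2.2 Bias that is small in mean square

For the Hellinger angle we can also identify the best leading constant. The proof is in Appendix A.

**Proposition 3 (Hellinger Bound).** *Suppose that A2 holds, and let $\theta=\sup_t\theta(\mu_t,\nu_t)$. If $\kappa\theta<1$ then $R_n\le(1-\kappa\theta)^{-2}$ for every $n$, and*

$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le\frac{\kappa\theta}{2-\kappa\theta}.$$

In particular, the discrepancy never exceeds $\kappa\theta$.

To compare this with (1), suppose that $\widetilde G_t>0$ and put $s_t=G_t/\widetilde G_t$. Then $\theta(\mu_t,\nu_t)$ is the angle between $1$ and $\sqrt{s_t}$ in $L^2(\nu_t)$. Its sine is at most $\|\sqrt{s_t}-1\|_{L^2(\nu_t)}\le\|s_t-1\|_{L^2(\nu_t)}$. An angle in $[0,\pi/2]$ is at most twice its sine, so

$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le\frac{2(1-\epsilon)}{\epsilon}\,\sup_t\left\|\frac{G_t-\widetilde G_t}{\widetilde G_t}\right\|_{L^2(\nu_t)}.\tag{3}$$

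This implies (1). The supremum over $x$ in A1 has become a root mean square, A3 has been removed, and $\epsilon^3$ has become $\epsilon$.

### 2.3 Toy example

Let $E=\{+,-\}$, let $\eta_0$ be uniform, and let $M_t$ keep the current state with probability $1/(1+\epsilon)$. Take $G_t=1$ and $\widetilde G_t(\pm)=1/(1\mp\gamma)$, with $0<\gamma<1$. Then A1–A3 hold with $\epsilon(G)=1$, every $\eta_t$ is uniform, and $\theta=\frac12\arcsin\gamma$.

The difference $z_t=\widetilde\eta_t(+)-\widetilde\eta_t(-)$ satisfies $z_{t+1}=\tau(z_t+\gamma)/(1+\gamma z_t)$. It increases to the positive root of $\gamma z^2+(1-\tau)z=\tau\gamma$. Since $\tau/(1-\tau)=\kappa/2$,

$$\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}=\frac z2\sim\frac{\kappa\theta}{2}\qquad(\gamma\to0).$$

The leading constant in Proposition 3 is therefore optimal for every $\epsilon$, even among models that satisfy A1 and A3.

### 2.4 Application to bias in $L^p$

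Let $W_p(\gamma,\epsilon)$ be the supremum of $\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}$ over all models that satisfy A2 and have, for every $t$,

$$\nu_t\ll\mu_t,\qquad\|d\nu_t/d\mu_t-1\|_{L^p(\mu_t)}\le\gamma.$$

Appendix C deduces the following from Propositions 1 and 2.

**Corollary 1 (Optimal Rates).** *For $1\le p\le\infty$, $\gamma>0$ and $\epsilon\le1/2$, up to absolute constant factors,*

$$W_p(\gamma,\epsilon)\asymp\min\left\{1,\ \gamma\,\epsilon^{-\max\{1,\,1/2+1/p\}}\right\}.$$

So $p=2$ is the smallest exponent that gives the same rate as uniform control of the bias.

### 2.5 Application to the evidence

Let $Z_n=\prod_{t<n}\eta_t(G_t)$ and $\widetilde Z_n=\prod_{t<n}\widetilde\eta_t(\widetilde G_t)$. Even if each $\eta_t$ were sampled exactly, step $t$ would contribute an error $e_t=\log\{\eta_t(\widetilde G_t)/\eta_t(G_t)\}$ to the log evidence. The next result, proved in Appendix C, bounds the additional error.

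**Proposition 4 (Error in the Evidence).** *If A2 holds and $36\kappa\delta\le1$, then*

$$\left|\log\frac{\widetilde Z_n}{Z_n}-\sum_{t<n}e_t\right|\le\frac4{\sqrt\epsilon}\sum_{t<n}\delta_t .$$

*For $\epsilon\le1/2$ and $n\ge2$, the factor $4/\sqrt\epsilon$ is optimal up to an absolute constant.*

### 2.6 Discussion

A telescoping argument multiplies the largest possible amplification of a local error by the longest possible forgetting time. Our bounds are smaller because these two extremes cannot occur together.

Consider the conditional laws of the previous state given two different current states. The overlap of these laws is the fraction of the old error that is forgotten. Lemma 1 below shows that the same overlap bounds the new error that can enter. It therefore cancels when the two effects are balanced.

The proofs of Propositions 1 and 3 also cover arbitrary approximate updates, with local errors evaluated along the approximate flow as in Le Gland and Oudjane (2004). Suppose that $\widetilde\eta_{t+1}=\widetilde\mu_tM_{t+1}$ for any probability measures $\widetilde\mu_t$. Then both propositions hold with $(\mu_t,\nu_t)$ replaced by $(\widetilde\mu_t,\Psi_{G_t}(\widetilde\eta_t))$.

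## 3 SMC samplers with MCMC kernels

Metropolis–Hastings kernels on continuous spaces generally fail A2, because they can reject. The following example shows that a one-sided Doeblin condition cannot take the place of A2 in our results.

Fix $\lambda\in(0,1)$, $k>1/\lambda$ and $0<a<1/k$. On $E=\{0,1\}$ take $\eta_0(\{1\})=a$ and $G_t=1$. Let $M_t$ keep the current state with probability $\lambda$, and otherwise draw from $\eta_0$. Put $\widetilde G_t(1)=k$ and $\widetilde G_t(0)=(1-ka)/(1-a)$.

The mean square bias is $(k-1)^2a/(1-a)$, which tends to zero with $a$. However, $p_t=\widetilde\eta_t(\{1\})$ satisfies

$$p_{t+1}\ge\frac{\lambda kp_t}{1+(k-1)p_t},\qquad\text{so that}\qquad\liminf_tp_t\ge\frac{\lambda k-1}{k-1}>0.$$

The last bound does not depend on $a$, whereas $\eta_t(\{1\})=a$.

A one-sided bound on the weights prevents this behaviour. The next result adapts the $L^2$ method of Eberle and Marinelli (2010) and Schweizer (2012) to biased weights. It is proved in Appendix D.

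**Proposition 5 (Bound under a Spectral Gap).** *Suppose that the weights are positive, that $M_{t+1}$ leaves $\mu_t$ invariant, and that its norm on the centred functions in $L^2(\mu_t)$ is at most $\lambda$. Let $r_t=d\nu_t/d\mu_t$, and suppose that for all $t$*

$$r_t^2\,\frac{d\mu_t}{d\eta_t}\le g,\qquad \rho:=\lambda\sqrt g<1,\qquad \|r_t-1\|_{L^2(\mu_t)}\le\gamma\le\tfrac13(1-\rho)^{3/2}.$$

*Then $\sup_n\|\eta_n-\widetilde\eta_n\|_{\rm TV}\le2\lambda\gamma/(1-\rho)$.*

The example has $g=k^2$, so the threshold $1$ for $\lambda\sqrt g$ cannot be increased.

## 4 Conclusions

Under strong mixing, the worst-case long-run effect of biased weights is of order $\min\{1,\kappa\delta\}$, whatever the distribution of the bias. Uniform accuracy of the weights is unnecessary, and mean square accuracy already gives the best possible dependence on the mixing constant.

These results concern the limiting flows, so the Monte Carlo error of a finite particle system must be added separately. The lower bounds are worst cases over models satisfying A2, and a particular model may behave much better. For kernels that can remain at their current state, section 3 shows that rare large weights still need attention.

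## References

Birkhoff G (1957) Extensions of Jentzsch's theorem. Transactions of the American Mathematical Society 85:219–227

Cohen SN, Fausti E (2023) Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv (2309.02413)

Del Moral P (2004) Feynman-Kac formulae: genealogical and interacting particle systems with applications. Springer, New York

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv (2610.21587)

Eberle A, Marinelli C (2010) Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. arXiv (1010.1696)

Everitt RG, Johansen AM, Rowing E, Evdemon-Hogan M (2017) Bayesian model comparison with un-normalised likelihoods. Statistics and Computing 27:403–422; arXiv (1504.00298)

Fearnhead P, Papaspiliopoulos O, Roberts GO, Stuart AM (2010) Random-weight particle filtering of continuous time processes. Journal of the Royal Statistical Society Series B 72(4):497–512

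Le Gland F, Oudjane N (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Annals of Applied Probability 14(1):144–187

Pensia A, Asadi AR, Jog V, Loh PL (2023) Simple binary hypothesis testing under local differential privacy and communication constraints. arXiv (2301.03566)

Schweizer N (2012) Non-asymptotic error bounds for sequential MCMC and stability of Feynman-Kac propagators. arXiv (1204.2382)

Whiteley N (2013) Stability properties of some particle filters. Annals of Applied Probability 23(6):2500–2537

## Appendix A: Proofs of the upper bounds

Let $\mathcal K$ be the set of bounded, positive, measurable functions $u$ with $\inf u\ge\epsilon\sup u$. Under A2, each function $M_t(\cdot,B)$ either vanishes identically or belongs to $\mathcal K$. Also $\epsilon\eta_t\le\widetilde\eta_t\le\eta_t/\epsilon$, so $R_t$ is finite.

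We may write $\widetilde\eta_t=\Psi_h(\eta_t)$ with $h:E\to[1,R_t]$. Reweighting operations commute, so $\widetilde\eta_{t+1}=\Psi_h(\nu_t)M_{t+1}$, while $\eta_{t+1}=\mu_tM_{t+1}$. Comparing the ratios $\widetilde\eta_{t+1}(B)/\eta_{t+1}(B)$ for two sets $B$ of positive measure gives

$$R_{t+1}\le\sup_{u,v\in\mathcal K}\frac{\nu_t(hu)}{\nu_t(hv)}\,\frac{\mu_t(v)}{\mu_t(u)}.\tag{4}$$

The expression on the right is unchanged when $u$ or $v$ is rescaled.

For the variant in section 2.6, write instead $\eta_t=\Psi_h(\widetilde\eta_t)$. Since $R_{t+1}$ is symmetric in the two flows, (4) then holds with the pair $(\widetilde\mu_t,\Psi_{G_t}(\widetilde\eta_t))$, and the rest of this appendix is unchanged.

Measuring contraction by the overlap of two distributions is the classical idea of Doeblin and Dobrushin. The following lemma shows that, within $\mathcal K$, the overlap also controls the size of their difference.

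**Lemma 1 (Overlap Inequality).** *Let $\pi$ be a probability measure, and let $u,v\in\mathcal K$ satisfy $\pi(u)=\pi(v)=1$. Put*

$$\omega=\pi(u\wedge v),\quad a=1-\omega,\quad P=\sup u-\epsilon\sup v,\quad Q=\sup v-\epsilon\sup u,\quad b=P+Q.$$

*Then $\omega\ge\epsilon$, $P\ge0$, $Q\ge0$ and $-Q\le u-v\le P$. Moreover,*

$$\pi\big((u-v)^2\big)\le ab\le\kappa^2\omega^2,\qquad \epsilon b^2\le6\kappa^2\omega^2 .$$

*Proof.* Let $U=\sup u$ and $V=\sup v$. By symmetry we may assume $V\le U$. The normalisation gives $1\le V\le U\le1/\epsilon$. The first assertions follow from $\epsilon U\le u\le U$ and $\epsilon V\le v\le V$. Note that $b=(1-\epsilon)(U+V)\le2\kappa$.

Since $\pi((u-v)_+)=\pi((v-u)_+)=a$, we have $\pi((u-v)^2)\le Pa+Qa=ab$.

Let $w=\pi(u>v)$ and $L=wV+(1-w)U$. Then

$$a\le wP,\qquad a\le(1-w)Q,\qquad \omega\ge\epsilon L .$$

If $w\le1/2$, then $L\ge(U+V)/2$, and $a=(1-w)a+wa\le w(1-w)b\le b/4$. Hence

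$$ab\le b^2/4\le(1-\epsilon)^2L^2 .$$

If $w>1/2$, then $L\ge V$ and $L\ge(1-w)(U+V)$. Since $Q\le(1-\epsilon)V$,

$$ab\le(1-\epsilon)^2\,V\,(1-w)(U+V)\le(1-\epsilon)^2L^2 .$$

In both cases $ab\le\kappa^2\omega^2$.

Finally, $a+\omega=1$ and $\epsilon ab\le2(1-\epsilon)$. Therefore

$$\sqrt\epsilon\,b=\sqrt{\epsilon ab}\,\sqrt{ab}+\sqrt\epsilon\,\omega b\le\left(\sqrt{2(1-\epsilon)}+2\sqrt\epsilon\right)\kappa\omega\le\sqrt6\,\kappa\omega,$$

where the last step is the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 1.* The bound on the supremum is trivial if $\xi=9\kappa\delta\ge1/2$, so assume $\xi<1/2$.

We first note that $\delta\le\sqrt\epsilon$. If $\epsilon\ge1/2$ this follows from $\delta\le1/(2\sqrt\epsilon)$. Otherwise it follows from $\delta<1/(18\kappa)<\epsilon/9$. Fix $t$, and write $\mu,\nu,R$ for $\mu_t,\nu_t,R_t$. For every measurable $A$,

$$|\mu(A)-\nu(A)|\le\delta\left(2\sqrt{\nu(A)+\epsilon}+\delta\right)\le3\delta\sqrt{\nu(A)+\epsilon}.$$

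Take $u,v\in\mathcal K$ with $\nu(u)=\nu(v)=1$, and apply Lemma 1 with $\pi=\nu$. Integration over level sets and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\mu(u-v)|&=|(\mu-\nu)(u-v)|\\&\le3\delta\left(\int_0^P\sqrt{\nu(u-v>s)+\epsilon}\,ds+\int_0^Q\sqrt{\nu(v-u>s)+\epsilon}\,ds\right)\\&\le3\delta\sqrt{b(2a+\epsilon b)}\\&\le3\sqrt8\,\delta\kappa\omega\le\xi\omega .\end{aligned}$$

Applying this to the pair $(u,1)$ shows that $\mu(u)\ge1-\xi$. With $y=\xi/(1-\xi)<1$, we obtain

$$\frac{\mu(v)}{\mu(u)}\le1+y\omega.\tag{5}$$

Next, let $c=\nu(h\,(u\wedge v))$, so that $c\ge\omega$. Since $1\le h\le R$, we have $\nu(hu)\le c+aR$ and $\nu(hv)\ge c+a\ge1$. Hence

$$\frac{\nu(hu)}{\nu(hv)}\le1+a(R-1)=R-\omega(R-1).\tag{6}$$

Put $R_*=1/(1-y)=(1-\xi)/(1-2\xi)$. The product of the right sides of (5) and (6) is at most

$$R-\omega(R-1)+y\omega R=R_*+\big(1-\omega(1-y)\big)(R-R_*).$$

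Since $\epsilon\le\omega\le1$, (4) gives

$$(R_{t+1}-R_*)_+\le\big(1-\epsilon(1-y)\big)(R_t-R_*)_+.\tag{7}$$

As $R_0=1$, it follows that $R_n\le R_*$ for all $n$. By (2), the total variation distance is at most $1-1/R_*=y\le2\xi=18\kappa\delta$.

For the limit superior, take any $\delta'>\limsup_t\delta_t$ with $18\kappa\delta'<1$. If there is none, the claim is trivial. Otherwise (7) holds for all large $t$ with constants computed from $\delta'$. Each $R_t$ is finite, so the limit superior of the distance is at most $18\kappa\delta'$. Now let $\delta'$ decrease to $\limsup_t\delta_t$. ∎

For the optimal constant, we introduce the old and the new error together along a continuous path.

*Proof of Proposition 3.* Define $\ell(\sigma)=-2\log(1-\kappa\theta\sigma)$ for $\sigma\in[0,1]$, so that

$$\ell(0)=0,\qquad\ell'=2\kappa\theta\,e^{\ell/2}.$$

We prove by induction that $R_t\le e^{\ell(1)}$. This holds at $t=0$. Assuming it at time $t$, write the function in (4) as $h=e^{\ell(1)\varphi}$ with $0\le\varphi\le1$.

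Let $m=(\mu_t+\nu_t)/2$, $f_0=\sqrt{d\mu_t/dm}$ and $f_1=\sqrt{d\nu_t/dm}$. The functions $f_0$ and $f_1$ are unit vectors in $L^2(m)$, at an angle $\vartheta\le\theta$. Join them by the arc

$$f_\sigma=\frac{\sin((1-\sigma)\vartheta)f_0+\sin(\sigma\vartheta)f_1}{\sin\vartheta},$$

or by the constant path if $\vartheta=0$. Then $\|f_\sigma\|_{L^2(m)}=1$ and $\|f'_\sigma\|_{L^2(m)}=\vartheta$. Define

$$h_\sigma=e^{\ell(\sigma)\varphi},\qquad N_\sigma=m(h_\sigma f_\sigma^2)\ge1,\qquad \pi_\sigma=h_\sigma f_\sigma^2\,m/N_\sigma .$$

Fix $u,v\in\mathcal K$, and let $J(\sigma)=\log\{\pi_\sigma(u)/\pi_\sigma(v)\}$. The expression in (4) equals $\exp\{J(1)-J(0)\}$.

Put $D=u/\pi_\sigma(u)-v/\pi_\sigma(v)$, and let $\omega$ be the overlap under $\pi_\sigma$ of these two normalised functions. All the integrands and their derivatives in $\sigma$ are uniformly bounded, so we may differentiate to obtain

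$$J'(\sigma)=\ell'(\sigma)\,\pi_\sigma(D\varphi)+\frac2{N_\sigma}\,m(Dh_\sigma f_\sigma f'_\sigma).$$

The first term is at most $\ell'(\sigma)\pi_\sigma(D_+)=(1-\omega)\ell'(\sigma)$. By the Cauchy–Schwarz inequality and Lemma 1, the second is at most

$$2\,\pi_\sigma(D^2)^{1/2}\left(\frac{m\big(h_\sigma (f_\sigma')^2\big)}{N_\sigma}\right)^{1/2}\le2\kappa\omega\,e^{\ell(\sigma)/2}\theta=\omega\,\ell'(\sigma).$$

Thus $J'\le\ell'$, and so $J(1)-J(0)\le\ell(1)$. This completes the induction. Substituting $R_n\le(1-\kappa\theta)^{-2}$ in (2) gives the total variation bound. ∎

## Appendix B: Proof of the lower bound

For measurable $\varphi$ with values in $[0,1]$, the quantity $\sqrt{\mu(\varphi)+\epsilon}$ is the $L^2[0,1]$ norm of $s\mapsto\sqrt{\mu(\varphi>s)+\epsilon}$. The triangle inequality therefore gives

$$\left|\sqrt{\mu(\varphi)+\epsilon}-\sqrt{\nu(\varphi)+\epsilon}\right|\le d_\epsilon(\mu,\nu).\tag{8}$$

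Write $\bar\mu=\mu\otimes{\rm Leb}$ and $\bar\nu=\nu\otimes{\rm Leb}$. Applying (8) to the Lebesgue measure of the sections of a set shows that $d_\epsilon(\bar\mu,\bar\nu)=d_\epsilon(\mu,\nu)$.

*Proof of Proposition 2.* We begin by describing the kernels and weights. Let $m=(\mu+\nu)/2$ and $\eta_0=m\otimes{\rm Leb}$. For $\beta\in(0,1)$, let $m_\beta^+$ and $m_\beta^-$ be the products of $m$ with the uniform laws on $(\beta,1]$ and $[0,\beta]$ respectively. Let $m_\partial$ be the unit mass at $\partial$.

For measurable $C\subseteq E$, put $k_C=\epsilon+(1-\epsilon)1_C$. With $c=(1-\epsilon)/2$, define

$$K_{C,D,\beta}(x,\cdot)=c\,k_C(x)\,m_\beta^++c\,k_D(x)\,m_\beta^-+\big(1-ck_C(x)-ck_D(x)\big)m_\partial,$$

$$K_C(x,\cdot)=\frac{k_C(x)\,m_{1/2}^++k_{E\setminus C}(x)\,m_{1/2}^-}{1+\epsilon}.$$

Every mixture coefficient varies with $x$ by a factor of at most $1/\epsilon$; in particular, that of $m_\partial$ lies in $[\epsilon,1]$. Both kernels therefore satisfy A2. For probability measures $\pi$ and $\pi'$,

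$$\|\pi K_C-\pi'K_C\|_{\rm TV}=\tau|\pi(C)-\pi'(C)|.\tag{9}$$

In any model built from these kernels, the restriction of $\eta_t$ to $S\times[0,1]$ has the form $m(ds)\,j_t(z)\,dz$, where $j_t$ is a positive step function. Define recursively

$$G_t(s,z)=\frac{(d\mu/dm)(s)}{j_t(z)},\qquad \widetilde G_t(s,z)=\frac{(d\nu/dm)(s)}{j_t(z)},\qquad G_t(\partial)=\widetilde G_t(\partial)=0 .$$

Then $\mu_t=\bar\mu$ and $\nu_t=\bar\nu$ for all $t$. It remains to choose the sequence of kernels.

We may assume that $\delta=d_\epsilon(\mu,\nu)>0$. Choose $A\subseteq S$ that attains at least $0.95\delta$ in the definition of $d_\epsilon$. With $\Delta=\nu(A)-\mu(A)$ and $Y=\sqrt{\mu(A)+\epsilon}$, we have $|\Delta|\ge0.95\,\delta Y$.

If $\epsilon\ge1/2$, take $M_t=K_{A\times[0,1]}$ for all $t$. Here $\tau\ge\kappa/3$ and $Y\ge1/\sqrt2$. By (9), the distance at time $1$ is $\tau|\Delta|\ge\kappa\delta/5$, which suffices.

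Suppose now that $\epsilon<1/2$. Set

$$\beta=Y/\sqrt8\le1/2,\qquad C=A\times(1/2,1],\qquad D=S\times[0,\beta],$$

and use $M_t=K_{C,D,\beta}$ for $1\le t\le n$, where $n$ is chosen below.

For $t\le n$, the density $d\widetilde\eta_t/d\eta_t$ on $S\times[0,1]$ is proportional to a function $h_t$ that equals $1$ on $D$ and some constant $x_t$ elsewhere. We have $x_0=1$ and

$$x_{t+1}=\frac{\bar\nu(h_tk_C)/\bar\mu(k_C)}{\bar\nu(h_tk_D)/\bar\mu(k_D)}=\frac{(1+\zeta)x_t-p(x_t-1)}{1+q(x_t-1)},\tag{10}$$

where

$$N=1+\frac{\kappa\mu(A)}2,\qquad \zeta=\frac{\kappa\Delta}{2N},\qquad p=\frac\beta N,\qquad q=\frac{1-\beta}{1+\kappa\beta}.$$

The coefficients $1+\zeta-p$, $p$, $q$ and $1-q$ of this fractional linear map are all positive. By the Perron–Frobenius theorem, its iterates converge to a fixed point $x>0$. The fixed point equation is $(x-1)(q+p/x)=\zeta$. Treating $x\ge1$ and $x<1$ separately, we find that

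$$\max\{x,1/x\}-1\ge\frac{|\zeta|}{p+q}=\frac{\kappa|\Delta|}{2(\beta+Nq)}.$$

Moreover,

$$Nq\le\frac{\epsilon+(1-\epsilon)\mu(A)/2}{\epsilon+(1-\epsilon)\beta}\le\frac{Y^2}{\beta}=8\beta .$$

It follows that

$$\max\{x,1/x\}-1\ge\frac{0.95\sqrt8}{18}\,\kappa\delta>\frac{\kappa\delta}7 .$$

Choose $n$ so that the iterate $x_{n+1}$ of (10) satisfies $\max\{x_{n+1},1/x_{n+1}\}\ge1+\kappa\delta/7$.

Two further steps turn this density ratio into a total variation error. Let $H=S\times(1/2,1]$. Take $M_{n+1}=K_{C,D,1/2}$, and $M_t=K_H$ for $t\ge n+2$. At time $n+1$, the density is proportional to $x_{n+1}$ on $H$ and to $1$ on $S\times[0,1/2]$. After reweighting, the exact and approximate masses of $H$ are $1/2$ and $x_{n+1}/(1+x_{n+1})$. Since $\tau\ge1/3$, (9) gives

$$\|\eta_{n+2}-\widetilde\eta_{n+2}\|_{\rm TV}=\frac{\tau|x_{n+1}-1|}{2(x_{n+1}+1)}\ge\frac{\kappa\delta}{6(14+\kappa\delta)}\ge\frac{\min\{1,\kappa\delta\}}{90}.\qquad∎$$

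## Appendix C: Proofs for the applications

*Proof of Corollary 1.* For $p\le2$, Hölder's inequality gives $|\nu_t(A)-\mu_t(A)|\le\gamma(\mu_t(A)+\epsilon)^{1-1/p}$. Hence

$$\delta_t\le\gamma\sup_A(\mu_t(A)+\epsilon)^{1/2-1/p}\le\gamma\epsilon^{1/2-1/p}.$$

For $p>2$, the case $p=2$ gives $\delta_t\le\gamma$. The upper bound now follows from Proposition 1.

For the lower bound, take $w=\epsilon$ if $p<2$, and $w=1/2$ otherwise. On two points, let

$$\mu=(w,1-w),\qquad\nu=(w+\Delta,1-w-\Delta),\qquad\Delta=\tfrac12\min\{\gamma w^{1-1/p},w\}.$$

Then $\|d\nu/d\mu-1\|_{L^p(\mu)}\le2\Delta w^{1/p-1}\le\gamma$, and $d_\epsilon(\mu,\nu)\ge\Delta/(2\sqrt{3w})$. Since $\kappa\ge1/(2\epsilon)$,

$$\kappa\,d_\epsilon(\mu,\nu)\ge\tfrac1{20}\min\left\{1,\gamma\epsilon^{-\max\{1,\,1/2+1/p\}}\right\}.$$

Proposition 2 completes the proof. ∎

*Proof of Proposition 4.* By Proposition 1, $\widetilde\eta_t=\Psi_{h_t}(\eta_t)$ with $1\le h_t\le3/2$.

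Let $Z^{(t)}$ be the normalising constant of the model that uses $\widetilde G_s$ for $s<t$ and $G_s$ for $t\le s<n$. Thus $Z^{(0)}=Z_n$ and $Z^{(n)}=\widetilde Z_n$. Define $F_{n-1}=1$ and $F_t=M_{t+1}(G_{t+1}F_{t+1})$ for $t<n-1$. Since $\mu_t(F_t)=Z_n/Z_{t+1}$ is positive and finite, A2 gives $F_t\in\mathcal K$. We have

$$\frac{Z^{(t+1)}}{Z^{(t)}}=\frac{\widetilde\eta_t(\widetilde G_tF_t)}{\widetilde\eta_t(G_tF_t)}=\exp(e_t)\,\frac{\nu_t(\varphi)}{\mu_t(\varphi)},$$

where $\varphi=h_tF_t/\sup(h_tF_t)$ takes values in $[2\epsilon/3,1]$.

For $s\ge2\epsilon/3$, the ratio of the derivatives of $\log s$ and $\sqrt{s+\epsilon}$ is $2\sqrt{s+\epsilon}/s\le\sqrt{15/\epsilon}$. By (8),

$$|\log\nu_t(\varphi)-\log\mu_t(\varphi)|\le4\delta_t/\sqrt\epsilon .$$

Summing over $t$ gives the bound.

For optimality, use the construction in Appendix B with a two-point space $S$. Let $A$ be one of its points, with $\mu(A)=\epsilon$ and $\nu(A)=\epsilon+\Delta$. Take $M_t=K_{C,C,1/2}$ with $C=A\times[0,1]$. Then $e_t=0$ and $\delta_t\le\Delta/(2\sqrt\epsilon)$, while

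$$\log\frac{\widetilde Z_n}{Z_n}=(n-1)\log\frac{\bar\nu(k_C)}{\bar\mu(k_C)}=(n-1)\log\left(1+\frac{(1-\epsilon)\Delta}{\epsilon(2-\epsilon)}\right).$$

For $\epsilon\le1/2$ and small $\Delta>0$, the hypothesis $36\kappa\delta\le1$ holds and the right side is at least $(n-1)\Delta/(4\epsilon)$. For $n\ge2$, this is at least $\frac14\epsilon^{-1/2}\sum_{t<n}\delta_t$. ∎

## Appendix D: Proof of the spectral gap bound

*Proof of Proposition 5.* Let $h_t=d\widetilde\eta_t/d\eta_t$, $\chi_t=\|h_t-1\|_{L^2(\eta_t)}$ and $s=2\gamma/(1-\rho)$. The assumption on $\gamma$ gives $1-s^2\ge\max\{\rho,5/9\}$.

We show by induction that $\chi_t\le\lambda s/\sqrt{1-s^2}$. This holds at $t=0$. Assuming it at time $t$, write $r_th_t-1=r_t(h_t-1)+(r_t-1)$ to obtain

$$\|r_th_t-1\|_{L^2(\mu_t)}\le\sqrt g\,\chi_t+\gamma\le\sqrt\rho\,s+\tfrac12(1-\rho)s\le s .$$

The angle between $r_th_t$ and $1$ in $L^2(\mu_t)$ therefore has sine at most $s$. The distance from $r_th_t/\mu_t(r_th_t)$ to $1$ is the tangent of this angle, which is at most $s/\sqrt{1-s^2}$.

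Now $\eta_{t+1}=\mu_t$, and $h_{t+1}$ is the image of $r_th_t/\mu_t(r_th_t)$ under the adjoint of $M_{t+1}$ in $L^2(\mu_t)$. This adjoint fixes constants and has norm at most $\lambda$ on centred functions, which completes the induction. Finally,

$$\|\eta_t-\widetilde\eta_t\|_{\rm TV}\le\frac{\chi_t}2\le\frac{3\lambda\gamma}{\sqrt5\,(1-\rho)}\le\frac{2\lambda\gamma}{1-\rho}.\qquad∎$$
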